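# Network Clocks in Near-Linear Time: Detecting the Most Likely Temporal Scale with a Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network clock groups the timeline of a set of cascades into discrete steps. The optimal clock problem of DiTursi, Katsios and Bogdanov asks for the grouping of maximum likelihood under the independent cascade model. The known methods are a quartic-time dynamic program and fast procedures with no guarantee on the likelihood.

We show that for fixed model probabilities, on every network and for every set of cascades, a clock with at least $1-\eta$ times the maximum likelihood can be found in time $\tilde O(m/\eta)$. Here $m$ counts the activations and the edges leaving them. When the probability of spontaneous activation vanishes with $m$, we obtain the same guarantee in time $\tilde O(m^{5/3}\eta^{-1/3})$. We solve the limiting problem, minimizing the number of spontaneous activations, exactly in time $\tilde O(m^{3/2})$. For edge-dependent probabilities and $\eta\ge m^{-1/2}$, the bound $m/\eta$ is essentially optimal among combinatorial algorithms, unless such algorithms can detect triangles in truly subcubic time. The algorithms rest on a conservation law for the mixed differences of the dynamic programming table.

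## I. Introduction

The independent cascade (IC) model [3] advances in discrete steps, but recorded cascades come with wall-clock times. DiTursi, Katsios and Bogdanov [1] proposed to let the data choose the steps. Their *network clock* is a partition of the timeline into intervals of varying length, and the optimal clock makes the observed cascades most likely.

The difficulty is that consecutive steps interact. Suppose a user posts at time 3 and a follower reposts at time 8. The post explains the repost only if exactly one step boundary separates them. With none the events are simultaneous, and with two the influence has expired. A dynamic program therefore needs a state for every *pair* of boundaries, so its table is quadratic in the length $T$ of the timeline.

The exact algorithm of [1] takes time $O(nT^3)$ for $n$ activations, which is $O(n^4)$ in general. Its authors found it impractical and processed large data with a greedy heuristic that has no guarantee. The later FastClock algorithm [2] runs in linear time, but it does not maximize the likelihood, and its analysis concerns Erdős–Rényi graphs. *Can the most likely clock be found, with a guarantee, in about the time needed to read the data?*

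For fixed model probabilities the answer is yes, up to a factor $1-\eta$ in the likelihood itself. This is an additive error of about $\eta$ in the log-likelihood, however large the data. The reason is that the table has a short description. Its mixed differences behave like mass that travels forward along the timeline. Each edge of the data injects a little mass, and the maximization in the recurrence never creates more. We follow this mass and never write the table down.

The contributions are the following.

1. We find a clock of at least $1-\eta$ times the maximum likelihood in time $\tilde O(m/\eta)$ for fixed probabilities (Theorem 3).
2. For a vanishing probability of spontaneous activation, we obtain the same guarantee in time $\tilde O(m^{5/3}\eta^{-1/3})$ (Theorem 4). We minimize the number of spontaneous activations exactly in time $\tilde O(m^{3/2})$ (Corollary 1).
3. We prove a conditional lower bound matching $m/\eta$ for edge-dependent probabilities (Theorem 1).

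## II. Problem formulation and complexity

### A. Preliminaries

Let $G(V,E)$ be a directed network and $\mathbb X$ a set of cascades. Cascade $X$ activates node $v$ at time $X(v)\in\{1,\dots,T\}\cup\{\infty\}$. The size of the data is
$$m=\sum_{X\in\mathbb X}\ \sum_{u:\,X(u)<\infty}\bigl(1+\operatorname{outdeg}(u)\bigr).$$
An *exposure* is a triple $(X,u,v)$ with $(u,v)\in E$ and $X(u)<X(v)$. We write $[P]$ for the indicator of a condition $P$.

The IC model has a spontaneous activation probability $p_e\le 1/2$ and edge probabilities $p_{uv}$. In the homogeneous model of [1], all $p_{uv}$ equal one number $p_n$. Put
$$\mu=-\log(1-p_e),\qquad \lambda_{uv}=-\log(1-p_{uv}),\qquad \psi(z)=\log\frac{1-\exp(-\mu-z)}{p_e}.$$
The function $\psi$ increases from $\psi(0)=0$ to $\psi(\infty)=\log(1/p_e)$.

### B. Network clocks and likelihood improvement

A *clock* $\Delta$ is a sequence $0=c_0<c_1<\dots<c_\ell=T$. Its *steps* are the intervals $(c_{i-1},c_i]$, and its *cuts* are $c_1,\dots,c_{\ell-1}$.

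In a given cascade and step, the *pressure* on an inactive node $v$ is the sum $z$ of $\lambda_{uv}$ over its in-neighbors $u$ activated in the preceding step. The node activates with probability $1-\exp(-\mu-z)$. An activation is *spontaneous* if there is no such neighbor. An exposure $(X,u,v)$ *fails* if the step containing $X(u)$ is followed by a step at whose end $v$ is still inactive.

Let $R(b)$ count the pairs $(X,v)$ with $X(v)>b$. The log-likelihood $LL(\Delta)$ exceeds that of the one-step clock by the *improvement*
$$I(\Delta)=\sum_{\text{activations}}\psi(\text{pressure})-\sum_{\text{failed exposures}}\lambda_{uv}-\mu\sum_{i=1}^{\ell-1}R(c_i).\tag{1}$$

Merging a step without activations into a neighbor never lowers the likelihood or makes an activation spontaneous. Our algorithms may therefore delete the times without activations, so that $T\le m$.

**Definition 1 [Optimal clock problems].** *OC* asks for a clock of maximum likelihood. *$\eta$-OC* asks for a clock whose likelihood is at least $1-\eta$ times the maximum. *SOC* asks for a clock with the fewest spontaneous activations.

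SOC is the limit of OC as $p_e\to0$. Indeed, for fixed data and positive edge probabilities, $LL$ is $\log p_e$ times the number of spontaneous activations, plus a bounded term.

Our algorithms for $\eta$-OC make two assumptions.

- The numbers $p_e$, $1-p_{uv}$ and $\eta$ are at least $m^{-O(1)}$.
- Each node has polylogarithmic in-degree, or all its incoming probabilities are at least $1/\operatorname{polylog} m$.

The homogeneous model with fixed $p_n\in(0,1)$ meets the conditions on edge probabilities on every network. We assume nothing about how the cascades were generated. Arithmetic has unit cost, $\tilde O$ hides factors polylogarithmic in $m$, and randomized algorithms succeed with high probability.

### C. Complexity of clock detection

It is conjectured that no combinatorial algorithm detects a triangle in an $N$-node graph in time $O(N^{3-\varepsilon})$. This is equivalent to the corresponding conjecture for Boolean matrix multiplication [4]. As usual, "combinatorial" informally excludes fast matrix multiplication, which none of our algorithms or reductions use.

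**Theorem 1.** *Fix $p_e\in(0,1/10]$. Consider a single cascade on a network of in-degree at most one, with edge probabilities at most $1/2$.*

*(a) Let $\alpha\in(0,1/2]$ and $\varepsilon>0$. If $\eta$-OC with $\eta=m^{-\alpha}$ can be solved in time $O((m/\eta)^{1-\varepsilon})$, then triangles can be detected in time $O(N^{3-\varepsilon'})$ for some $\varepsilon'>0$.*

*(b) If OC can be solved in time $\tilde O(m^{1+\beta})$ with $\beta\ge0$, then the maximum weight of a triangle, for polynomially bounded integer weights, can be computed in time $\tilde O(N^{2+2\beta})$.*

*Proof.* Let $A_1,A_2,A_3$ be matrices indexed by $\{0,\dots,N-1\}$, with integer entries in $[0,W]$. We compute
$$\theta=\max_{i,j,k}\ A_1(i,j)+A_2(i,k)+A_3(j,k).$$
Triangle detection reduces to the case $W=1$.

We expand functions of integer variables in the indicators $[x\ge s]$. For a function of two variables, the coefficient of $[x\ge s][x'\ge s']$ is its mixed difference at $(s,s')$. The *weight* of an expansion is the sum of the absolute values of its nonconstant coefficients.

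*Step 1: four variables.* Let $x_1,x_2,x_3\in\{0,\dots,N-1\}$, and let $y=Nj+i$ encode the pair $(i,j)$. Define
$$\begin{aligned}\Phi={}&A_1(i,j)+A_2(x_1,x_2)+A_3(j,x_2)+2Wx_2(x_1+x_3-N+1)\\&-2WN\,|x_1-i|-2WN\,|x_3-(N-1-i)|.\end{aligned}$$
Moving $x_1$ to $i$ and $x_3$ to $N-1-i$ never lowers $\Phi$, and it makes the last three terms vanish. Hence $\max\Phi=\theta$. This cancellation by a mirrored variable follows Abboud and Dahlgaard [5].

The mixed differences of $A_2$ are at least $-2W$. So all products between $x_1$ and $x_2$, and between $x_2$ and $x_3$, have nonnegative coefficients. Every other product joins $y$ to some $x_r$.

The expansion has $O(N^2)$ terms and weight $O(WN^3)$. To see this, note that $A_3(j,x_2)$ changes at fewer than $N$ increments of $y$. The function $|x_1-i|$ has one nonzero mixed difference for each increment of $y$ that increases $i$, and $N-1$ for each increment that resets $i$. All of these have absolute value 2. The same holds for the term in $x_3$.

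*Step 2: seven variables.* Replace $y$ by copies $y_0,\dots,y_3$. A product of $y$ with $x_r$ uses $y_{r-1}$ if its coefficient is positive, and $y_r$ otherwise. Terms in $y$ alone use $y_0$. Let $\Lambda_s$ be the total weight of the terms that contained $[y\ge s]$, and add
$$-\sum_s\Lambda_s\sum_{r=1}^3\bigl([y_{r-1}\ge s]-[y_r\ge s]\bigr)^2 .$$
Resetting all copies to $y_0$ cannot lower the objective. At each threshold $s$ where the copies disagree, it loses at most $\Lambda_s$ and regains at least $\Lambda_s$. So the maximum is still $\theta$.

Rename $(y_0,x_1,y_1,x_2,y_2,x_3,y_3)$ as $(z_1,\dots,z_7)$, and reverse the order of the values of $z_3$, $z_4$ and $z_7$. Reversing a variable flips the signs of its products and adds single-variable terms. We obtain an objective $\Phi'$ with maximum $\theta$, $O(N^2)$ terms and weight $O(WN^3)$. Its products are of two kinds:

- $[z_r\ge s][z_{r+1}\ge s']$ with a nonnegative coefficient;
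- $[z_r\ge s][z_{r+2}\ge s']$ with a nonpositive coefficient.

*Step 3: the cascade.* Divide the possible cuts $1,\dots,T-1$ into consecutive blocks $B_1,\dots,B_7$, with one position in $B_r$ for each value of $z_r$. Call a clock *regular* if it has exactly one cut in each block. Regular clocks correspond to assignments of the variables.

A *gadget* on an interval $[t,t'-1]$ of possible cuts is an edge $(u,v)$ on two new nodes, with $X(u)=t$ and $X(v)=t'$. Put $\lambda=\lambda_{uv}$ and $\gamma=\psi(\lambda)$. If the interval contains zero, one, or more cuts, the gadget contributes $0$, $\gamma$ or $-\lambda$ to (1), respectively. It also contributes $-\mu$ for each cut less than $t$, and $-\mu$ for each cut less than $t'$. As $p_{uv}$ ranges over $[0,1/2]$, $\gamma$ ranges over $[0,\gamma_0]$, where
$$\gamma_0=\log\frac{1+p_e}{2p_e}>13\mu+\tfrac14 .$$

On regular clocks, gadgets act as follows, up to additive constants.

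- A gadget from position $s$ of $B_r$ to position $s'-1$ of $B_{r+1}$ gives $(2\gamma+\lambda)[z_r\ge s][z_{r+1}\ge s']$, plus two single-variable terms with bounded coefficients.
- A gadget from position $s$ of $B_r$ to position $s'-1$ of $B_{r+2}$ gives $-(\gamma+\lambda)[z_r\ge s][z_{r+2}\ge s']$, plus two such terms.
- A gadget on the first $s$ positions of $B_r$ gives $(\mu-\gamma)[z_r\ge s]$. This coefficient can be any number in $[-\mu,\mu]$.

Fix a scale $\xi\in(0,1]$. We realize the products of $\xi\Phi'$ with the first two kinds, splitting a large coefficient among several gadgets. We then correct all single-variable terms with the third kind. This takes $m_0=O(N^2+\xi WN^3)$ gadgets.

Finally, add $F$ gadgets of probability $1/2$ on each whole block. If $B_r$ has $k_r$ cuts, these contribute
$$F\sum_{r=1}^7\bigl(\gamma_0[k_r=1]-(\log2)[k_r\ge2]-(15-2r)\mu k_r\bigr).$$
This is constant on regular clocks, and smaller by at least $F/4$ on all others. Each earlier gadget contributes at most $\gamma_0$ on any clock, and at least $-\log2-14\mu$ on a regular one. So some $F=O(m_0)$ forces every optimal clock to be regular. Thus $\max I=K_0+\xi\theta$ for a known constant $K_0$. Storing the probabilities with $O(\log(NW/\xi))$ bits changes every value of $I$ by at most $\xi/100$.

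*Step 4: parameters.* For (b), take $\xi=1/(WN)$, which gives $m=O(N^2)$.

For (a), take $W=1$, $m=\Theta(N^{3/(1+\alpha)})$ with a large enough constant, and $\xi=5\eta$. The construction has size at most $m$, and we pad it with isolated nodes activated at time 1. A solution $\Delta$ of $\eta$-OC is within $2\eta$ of the optimal improvement. So $\theta$ is the integer nearest to $(I(\Delta)-K_0)/\xi$. The reduction takes time $\tilde O(m)$, and $m/\eta=O(N^3)$. ∎

## III. Algorithms for optimal clock detection

Table I summarizes the algorithms. All the new ones use one procedure, SWEEP.

| Algorithm | Problem | Asymptotic time | Guarantee |
|---|---|---|---|
| Dynamic program [1] | OC | $O(nT^3)$ | Exact |
| SWEEP (Corollary 1) | OC | $\tilde O(mT)$ | Exact |
| SWEEP (Corollary 1) | SOC | $\tilde O(m+T\sqrt m)$ | Exact |
| Layered SWEEP (Theorem 3) | $\eta$-OC | $\tilde O(m/(p_e^3\eta))$ | $1-\eta$ |
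| SWEEP with checkpoints (Theorem 4) | $\eta$-OC | $\tilde O(m+Tm^{2/3}\eta^{-1/3})$ | $1-\eta$ |

*Table I. Running times and guarantees. Always $T\le n\le m$.*

### A. Clock scores as rules

**Definition 2 [Rule system].** A *rule* is a tuple $(s,J,t,\omega)$, where $s\ge1$ and $J\subseteq[s,T-1]$ is a nonempty integer interval. It is either a *reward*, with $\omega\ge0$ and $\max J<t\le T$, or a *penalty*, with $\omega\le0$ and $t=0$. A *rule system* consists of rules and cut costs $\kappa(1),\dots,\kappa(T-1)\ge0$. It defines
$$w(a,b,c)=-\kappa(b)+\sum_{\text{rules}}\omega\,[a<s]\,[b\in J]\,[t\le c],\qquad S(\Delta)=\sum_{i=1}^{\ell-1}w(c_{i-1},c_i,c_{i+1}).$$
Its *size* $M$ is $T$ plus the number of rules. Its *weight* is
$$U=T+\sum_{\text{rules}}|\omega|+\sum_{b=2}^{T-1}|\kappa(b)-\kappa(b-1)|.$$
It is *integral* if all $\omega$ and $\kappa(b)$ are integers. A rule is *active* at $b$ if $b\in J$.

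**Lemma 1.** *The following rule systems can be built in time $\tilde O(m+M)$:*

*(a) one with $S=I$ and $M=O(mT)$;*

*(b) one with $|S-I|\le\eta$ on all clocks and $M,U=\tilde O(m)$;*

*(c) an integral one with $M,U=O(m)$ in which $S$ counts the non-spontaneous activations.*

*Proof.* (a) Set $\kappa(b)=\mu R(b)$. Below, we omit rules whose interval is empty.

For an exposure with times $s<t$ and weight $\lambda$, create the penalty $(s,[s,\min(t,T)),0,-\lambda)$. If $t$ is finite, also create the reward $(s,[s,t),t,\lambda)$. Together they give $-\lambda$ exactly when $a<s\le b$ and $c<t$, that is, when the exposure fails.

Now take an activation at time $t$. Let its exposures come from times $s_1\le\dots\le s_d<t$, with weights $\lambda_1,\dots,\lambda_d$, and put $s_{d+1}=t$. For $i\le j\le d$, create the reward
$$\bigl(s_i,\ [s_j,s_{j+1}),\ t,\ \psi(\lambda_i+\dots+\lambda_j)-\psi(\lambda_{i+1}+\dots+\lambda_j)\bigr).$$
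These contribute only when $b<t\le c$, and then for at most one $j$. The sum over $i$ with $s_i>a$ telescopes to $\psi(\text{pressure})$. So $S=I$ by (1). At most $T$ values of $j$ give a nonempty interval, so $M=O(mT)$.

(b) Keep only the rewards with $j-i<K$. A node of in-degree at most $K$ loses nothing. An activation of a node whose incoming weights are all at least $\lambda$ loses at most $-\log(1-\exp(-K\lambda))$. By our assumptions, a polylogarithmic $K$ makes every loss at most $\eta/m$. Then $M=\tilde O(m)$. For each activation and each $j$ the rewards total at most $\log(1/p_e)$, and $\kappa$ is monotone with total change at most $\mu m$. Hence $U=\tilde O(m)$.

(c) Use only the rewards $(s_j,[s_j,s_{j+1}),t,1)$, with $\kappa=0$. ∎

A *table* is a function $g(a,b)$ on $0\le a<b\le T$. Its *output* is the table
$$h(0,c)=0,\qquad h(b,c)=\max_{0\le a<b}\ \bigl(g(a,b)+w(a,b,c)\bigr)\quad(b\ge1).\tag{2}$$

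For $j\ge1$, let $f_j(b,c)$ be the best score of a clock on $(0,c]$ with last step $(b,c]$ and at most $j$ cuts. Then $f_j(0,c)=0$, $f_1(b,c)=w(0,b,c)$ for $b\ge1$, and $f_{j+1}$ is the output of $f_j$. The unrestricted table $f=f_T$ is its own output. This is the recurrence of [1].

Let $\sigma(b)$ be the total $|\omega|$ of the rules with $b\in\{s,\,t,\,\min J,\,\max J+1\}$, plus $|\kappa(b)-\kappa(b-1)|$ if $2\le b<T$. Then $\sum_b\sigma(b)\le4U$.

**Lemma 2.** *For $j\ge1$ and $1\le b<T$, we have $f_j(b,b+1)-f_j(b-1,b+1)\le2\sigma(b)$.*

*Proof.* Take a clock attaining $f_j(b,b+1)$, and let $(a,b]$ be its penultimate step.

If $a<b-1$, move the cut $b$ to $b-1$. At most two terms of $S$ change, each by at most $\sigma(b)$.

If $a=b-1$, delete the cut $b$. This removes the term $w(b-1,b,b+1)$. That term is at most $\sigma(b)$, because only rules with $s=b$ contribute to it and $\kappa(b)\ge0$. The preceding term, if any, does not decrease, because $w$ is nondecreasing in its third argument.

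In both cases the new clock has last step $(b-1,b+1]$ and no more cuts than before. ∎

### B. The sweep and its conservation law

The *core* of a table consists of its mixed differences
$$g^\square(a,c)=g(a,c)-g(a-1,c)-g(a,c-1)+g(a-1,c-1),\qquad a\ge1,\ c\ge a+2.$$
Its *border* consists of the entries $g(c-1,c)$ and $g(c-2,c)$. The border and the nonzero core entries determine the table, and we store only these.

Call a matrix $Q$ *Monge* if $Q(a,c)-Q(a',c)$ is nondecreasing in $c$ whenever $a<a'$. Its *envelope* is $H(c)=\max_aQ(a,c)$. Let $H_{<s}$ and $H_{\ge s}$ be the envelopes of the rows $a<s$ and $a\ge s$. Then
$$H_{<s}(c)-H_{\ge s}(c)=\max_{a<s}\,\min_{a'\ge s}\,\bigl(Q(a,c)-Q(a',c)\bigr)\quad\text{is nondecreasing in }c.\tag{3}$$

A *raise* of size $\omega\ge0$ adds $\omega[a<s][t\le c]$ to $Q(a,c)$, and a *drop* subtracts it. An *append* adds a new last row $r+1$. Its size is $\max\{0,\max_c(Q(r+1,c)-Q(r,c))\}$.

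**Lemma 3.** *Suppose the matrix is Monge before and after an operation of size $\omega$. A raise changes the envelope by a nondecreasing function of $c$. A drop or an append changes it by a nonincreasing function. In each case the change has total variation at most $\omega$.*

*Proof.* A raise does not change the envelope at $c<t$. At $c\ge t$ the change is
$$\min\bigl\{\omega,\ \max\{0,\ H_{<s}(c)-H_{\ge s}(c)+\omega\}\bigr\},$$
which lies in $[0,\omega]$ and is nondecreasing by (3). A drop is the inverse of a raise. For an append, the change is $\max\{0,Q(r+1,c)-H_{<r+1}(c)\}$. It lies in $[0,\omega]$ and is nonincreasing by (3). ∎

Given a table $g$, define
$$Q_b(a,c)=g(a,b)+w(a,b,c),\qquad 0\le a<b,\quad 0\le c\le T,$$
and let $Q_0$ be a single row of zeros. These matrices are Monge, since the only rules that depend on $c$ are rewards. The envelope of $Q_b$ equals $h(b,c)$ for $c>b$.

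*Round $b$* turns $Q_{b-1}$ into $Q_b$. For $a\le b-2$,
$$g(a,b)-g(a,b-1)=g(b-2,b)-g(b-2,b-1)-\sum_{s=1}^{b-2}g^\square(s,b)\,[a<s].$$
So the round consists of:

- one raise or drop, with $t=0$, for each nonzero $g^\square(s,b)$;
- one raise or drop for each rule that becomes active or inactive;
- the addition of a constant, and the append of row $b-1$ if $b\ge2$.

All intermediate matrices are Monge, because a reward is removed only after it has been added. The *jump* of a function at $c$ is its value at $c$ minus its value at $c-1$.

> **Algorithm 1: SWEEP**
> **Require:** a rule system, and the border and core of $g$
> **Ensure:** the border and core of the output $h$
>
> Start from $Q_0$. For $b=1,\dots,T-1$:
> 1. Let $H^0$ be the current envelope.
> 2. Perform all raises of round $b$, and call the envelope $H^1$.
> 3. Perform the drops, add the constant and perform the append. Call the envelope $H^2$.
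> 4. For $c\ge b+2$, list the nonzero jumps $q^+(b,c)$ of $H^1-H^0$ and $q^-(b,c)$ of $H^1-H^2$.
> 5. Record $h^\square(b,\cdot)=q^+(b,\cdot)-q^-(b,\cdot)$, the border entries of row $b$, and $h(b,T)$.

By Lemma 3, both $q^+$ and $q^-$ are nonnegative. Write $q=q^++q^-$, so that $|h^\square|\le q$.

**Lemma 4 [Conservation].** *Suppose that*
$$g(b,b+1)-g(b-1,b+1)\le2\sigma(b)+1\qquad(1\le b<T).\tag{4}$$
*Then there are numbers $\nu(b)\ge0$ with $\sum_b\nu(b)=O(U)$ such that*
$$\sum_cq(b,c)\le\sum_a|g^\square(a,b)|+\nu(b).\tag{5}$$

*Proof.* By Lemma 3, the left side is at most the total size of the operations in round $b$. Those due to the core have total size $\sum_a|g^\square(a,b)|$. Those due to rules have total size at most $\sigma(b)$. For the append,
$$Q_b(b-1,c)-Q_b(b-2,c)\le g(b-1,b)-g(b-2,b)+\sigma(b-1)\le3\sigma(b-1)+1 .$$
Take $\nu(b)=\sigma(b)+3\sigma(b-1)+1$. ∎

The coefficient 1 on the right of (5) is essential, because the output will be fed back as input many times.

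**Lemma 5.** *SWEEP runs in time $\tilde O(M+Z)$, where $Z$ counts the nonzero entries of $g^\square$ and $q$. After round $b$, any $h(b,c)$ and a maximizer in (2) can be retrieved in polylogarithmic time.*

*Proof.* Store the raises and drops as weighted points $(s,t)$ in a range tree. Also keep a global constant, and one offset per row that is set when the row is appended. Any entry of the current matrix then costs polylogarithmic time.

Build a balanced binary tree over the rows, in the manner of [14], [15], with absent rows equal to $-\infty$. Each internal node stores the first column at which the envelope of its left child is at least that of its right child. By (3), the left child stays ahead from there on. So the envelope of any node can be evaluated, with a maximizing row, by one descent.

A raise or drop adds the same function of $c$ to all rows of a node, unless the node contains both rows $s-1$ and $s$. Hence only $O(\log T)$ stored columns can change. The same holds for an append. We recompute these columns bottom-up by binary search, and keep all earlier versions by path copying.

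Both functions in Step 4 are monotone. Bisection therefore lists their $k$ nonzero jumps with $O((k+1)\log T)$ evaluations. ∎

### C. Exact algorithms

**Theorem 2.** *For an integral rule system:*

*(a) a best clock with at most $L$ steps can be found in time $\tilde O(ML+UL^2)$;*

*(b) a best clock can be found in time $\tilde O(M+T\sqrt U)$.*

*Proof.* (a) Assume $L\ge2$. A reward affects at most two core entries of $f_1$, at $(\min J,t)$ and $(\max J+1,t)$. Penalties and cut costs affect none. So $\|f_1^\square\|_1\le2U$, and the core and border of $f_1$ are computable in time $\tilde O(M)$.

Apply SWEEP repeatedly to obtain $f_2,\dots,f_{L-1}$. Lemma 2 gives (4), so in the pass with input $f_j$,
$$\|f_{j+1}^\square\|_1\le\|q\|_1\le\|f_j^\square\|_1+O(U).$$
All these norms are therefore $O(LU)$. The entries are integers, so each pass has $Z=O(LU)$. Choose $b$ maximizing $f_{L-1}(b,T)$, and recover the clock by following maximizers in (2).

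(b) Run SWEEP once, feeding its output back as input, so that $g=h=f$. This is possible because round $b$ needs only entries produced in earlier rounds. Sum (5) over $b\le x$ and use $|g^\square|\le q$. Every pair with second coordinate at most $x$ occurs on both sides. Cancelling these pairs gives
$$\sum_{b\le x<c}q(b,c)=O(U)\qquad\text{for every }x.\tag{6}$$

Summing over $x$ gives $\sum_{b,c}(c-b)\,q(b,c)=O(UT)$. Let $\delta,\rho>0$. At most $T\rho$ pairs have $c-b\le\rho$, and $O(UT/(\delta\rho))$ of the others have $q(b,c)\ge\delta$. Taking $\rho=\sqrt{U/\delta}$ yields
$$\#\{(b,c):q(b,c)\ge\delta\}=O\bigl(T\sqrt{U/\delta}\bigr).\tag{7}$$
By integrality, the case $\delta=1$ gives $Z=O(T\sqrt U)$. ∎

**Corollary 1.** *SOC can be solved exactly and deterministically in time $\tilde O(m+T\sqrt m)$. OC can be solved exactly in time $\tilde O(mT)$.*

*Proof.* For SOC, use Lemma 1(c) and Theorem 2(b). For OC, run the same algorithm on the system of Lemma 1(a), and use $Z=O(T^2)$. ∎

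When every cascade is a single edge, SOC asks for points on a line such that as many given intervals as possible contain exactly one point. Corollary 1 solves this problem for $m$ intervals in time $\tilde O(m^{3/2})$.

### D. Near-linear time for fixed probabilities

Likelihood weights are not integers, so the mass in Lemma 4 may split into many small pieces. Rounding each weight separately could accumulate an error proportional to $M$. However, represent each rule by the point $(s,\min J,\max J,t)$. The rules contributing to $w(a,b,c)$ are then those in an axis-parallel box, and boxes have low discrepancy.

We use a theorem of Alweiss, Liu and Sawhney [6, Theorem 1.1]. Given $k$ vectors in $\mathbb R^d$ of Euclidean norm at most 1, their randomized algorithm chooses signs such that, with probability at least $1-\zeta$, the signed sum has maximum norm $O(\log(dk/\zeta))$. It runs in time nearly linear in the number of nonzero coordinates.

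**Lemma 6.** *There is $\Gamma=\operatorname{polylog}m$, $\Gamma\ge1$, with the following property. Given $\delta>0$ and $k\le m^{O(1)}$ weighted points in $\{0,\dots,T\}^4$, one can in time $\tilde O(k)$ round each weight up or down to a multiple of $\delta$ so that, with high probability, the total weight of every box changes by at most $\Gamma\delta$.*

*Proof.* Each point lies in $O(\log^4m)$ dyadic boxes, and each box is a disjoint union of $O(\log^4m)$ dyadic boxes. Apply the cited theorem to the normalized incidence vectors of points with dyadic boxes. This signs any given subset of the points so that every box has polylogarithmic signed sum.

Now round bit by bit, as in [7]. First round all weights down to multiples of $\delta2^{-r}$, where $r=\lceil\log_2k\rceil$. This changes each box by at most $\delta$. For $j=r,\dots,1$, sign the points whose weight is an odd multiple of $\delta2^{-j}$, and add $\pm\delta2^{-j}$ accordingly. The errors form a geometric series. ∎

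**Lemma 7.** *Every optimal clock has $O(p_e^{-1}\log(1/p_e)\log m)$ steps.*

*Proof.* Let $r(b)$ count the activations after time $b$. For every cut $b$ we have $1\le r(b)\le\min\{m,R(b)\}$.

Take cuts $c_i<c_j$ of an optimal clock, and delete all cuts after $c_i$. In (1), this loses at most $\log(1/p_e)$ for each of $r(c_i)$ activations. It creates no new failed exposure, and it saves at least $(j-i)\mu\,r(c_j)$. By optimality,
$$(j-i)\,\mu\,r(c_j)\le r(c_i)\log(1/p_e).$$
Since $\mu\ge p_e$, the value of $r$ at least halves every $\lceil2p_e^{-1}\log(1/p_e)\rceil$ cuts. ∎

**Theorem 3.** *Among clocks with at most $L$ steps, one with at least $1-\eta$ times the best likelihood can be found in randomized time $\tilde O(mL^3/\eta)$. Consequently, $\eta$-OC can be solved in time $\tilde O(m/(p_e^3\eta))$. This is $\tilde O(m/\eta)$ for fixed $p_e$.*

*Proof.* Start from the system of Lemma 1(b), and put $\delta=\eta/(\Gamma L)$. Round the rule weights by Lemma 6, and round each cut cost down to a multiple of $\delta$. Each $w(a,b,c)$ changes by at most $(\Gamma+1)\delta$. So every clock with at most $L$ steps changes its score by at most $2\eta$.

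Rounding preserves signs, and the rewards and the penalties each form a box. After division by $\delta$, we therefore have an integral system of size $\tilde O(m)$ and weight $O(U/\delta)=\tilde O(mL/\eta)$. Theorem 2(a) solves it in the stated time.

The resulting clock is within $O(\eta)$ of the best log-likelihood. Dividing $\eta$ by a constant and using $\exp(-\eta)\ge1-\eta$ gives the guarantee. The second claim follows from Lemma 7. ∎

The instances of Theorem 1 satisfy our assumptions, so the two theorems match on that class.

### E. Clocks with many steps

In a large network $p_e$ may be polynomially small, and Lemma 7 then gives little. We now avoid any bound on the number of steps by rounding only at a sparse set of times.

**Theorem 4.** *$\eta$-OC can be solved in randomized time $\tilde O(m+Tm^{2/3}\eta^{-1/3})$.*

*Proof.* By Lemma 1(b) and rescaling $\eta$, it suffices to maximize $S$ within $O(\eta)$ in time $\tilde O(M+TD)$, where $D=\lceil(UM/\eta)^{1/3}\rceil$. Assume $\eta\le1/6$.

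*Checkpoints.* Greedily choose a set $\mathcal C$ of $O(1+M/D)$ times, including $0$ and $T$, such that fewer than $D$ rules have $s$ strictly between any two consecutive checkpoints. For $x\ge1$, let $x^+$ be the first checkpoint at or after $x$, and $x^-$ the last checkpoint strictly before $x$. Put $\delta=\eta/(\Gamma|\mathcal C|)$.

*Rounding the rules.* Split each rule into a *young* part with interval $J\cap[s,s^+]$ and an *old* part with interval $J\cap(s^+,T)$. Round the weights of the old parts by Lemma 6.

An old part contributes to $w(a,b,c)$ only if $(a,b)$ contains a checkpoint. So every clock changes its score by at most $|\mathcal C|\Gamma\delta=\eta$. Size and weight grow by constant factors. From now on $w$, $f$ and $\sigma$ refer to this new system.

*Rounding the feedback.* Run SWEEP once, with an input $g$ that is a rounded copy of its output $h$. Let $d(a,c)=h(a,c)-h(a-1,c)$ for $1\le a<c$, so that
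$$d(a,c)-d(a,c-1)=q^+(a,c)-q^-(a,c).$$

After each round $\tau\in\mathcal C$, consider the rows $a\in(\tau^-,\tau]$. Apply Lemma 6 separately, with fresh randomness, to three arrays on these rows: the values $d(a,\tau+1)$, the nonzero $q^+(a,c)$ with $c\ge\tau+2$, and the nonzero $q^-(a,c)$ with $c\ge\tau+2$. Call the results $\tilde d(a,\tau+1)$, $\tilde q^+$ and $\tilde q^-$. Extend $\tilde d$ on these rows by
$$\tilde d(a,c)=\begin{cases}d(a,c),&c\le\tau,\\ \tilde d(a,c-1)+\tilde q^+(a,c)-\tilde q^-(a,c),&c\ge\tau+2.\end{cases}$$
Define $g$ by $g(c-1,c)=h(c-1,c)$ and $g(a-1,c)=g(a,c)-\tilde d(a,c)$.

Thus $g^\square(a,c)$ equals $q^+-q^-$ for $c\le a^+$, and $\tilde q^+-\tilde q^-$ for $c\ge a^++2$. At $c=a^++1$ it differs from $q^+-q^-$ by at most $\delta$. The core and border entries needed in round $b$ are available by then. With high probability all calls to Lemma 6 succeed, and we assume that they do.

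*Accuracy.* We have
$$g(a,c)-h(a,c)=\sum_{a<a'<c}\bigl(d(a',c)-\tilde d(a',c)\bigr).$$
Group the rows $a'$ by their checkpoint $a'^+$. Groups with $a'^+\ge c$ contribute nothing, and every other group contributes three box errors. Hence
$$|g(a,c)-h(a,c)|\le3\Gamma\delta\,|\mathcal C\cap(a,c)|.$$

Along the steps of any clock these errors total at most $3\eta$. By induction on (2), both $g$ and $h$ are within $3\eta$ of $f$. Likewise, the clock recovered from $h(b,T)$ has score within $3\eta$ of $h(b,T)$. So maximizing $h(b,T)$ gives a clock within $6\eta$ of the optimum.

*Conservation.* Lemma 2 and $6\eta\le1$ give (4). For every $x$, the box guarantee for $\tilde q^\pm$ gives
$$\sum_{b\le x}\sum_a|g^\square(a,b)|\le\sum_{b\le x}\sum_aq(a,b)+2|\mathcal C|\Gamma\delta+T\delta .$$
The last two terms are $O(U)$. So (6) and (7) hold as before.

*Few jumps are small.* It remains to count the pairs with $0<q(b,c)<\delta$. Round 1 has at most $T$ of them. Fix a round $b\ge2$, let $\tau=(b-1)^-$, and let $Q$ be any of the three matrices with envelopes $H^0,H^1,H^2$.

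For $1\le a\le\tau$, both $\tilde d(a,b-1)$ and $\tilde d(a,b)$ are multiples of $\delta$. Every rule with $s\le\tau$ that is active at $b-1$ or $b$ is old. In particular, all operations of this round with $s\le\tau$ have sizes in $\delta\mathbb Z$. It follows that
$$Q(a,c)-Q(\tau,c)\in\delta\mathbb Z\qquad(a\le\tau).\tag{8}$$

Call a column $c$ *exceptional* if $c=t$ for some rule with $s>\tau$ that is active at $b-1$ or $b$. Such a rule has $s\in(\tau,b]$. There are $O(D)$ rules with $s\in(\tau,b-1)$, because this interval contains no checkpoint. Rules with $s\in\{b-1,b\}$ account for $O(M)$ exceptional columns over all rounds.

At a non-exceptional column, every row $a\ge\tau$ of $Q$ has jump zero. So the envelope of the rows $a>\tau$, if there are any, has jump zero. By (8), the envelope of the rows $a\le\tau$ has a jump in $\delta\mathbb Z$. By (3), the full envelope switches between these two at most once.

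Therefore $q(b,c)\in\delta\mathbb Z$ outside the exceptional columns and three further columns. Over all rounds, $O(M+TD)$ pairs have $0<q(b,c)<\delta$.

*Complexity.* Together with (7), this gives $Z=O(M+TD+T\sqrt{U/\delta})$. If $D\le M$, then $1/\delta=\tilde O(M/(\eta D))$, so $\sqrt{U/\delta}=\tilde O(D)$. If $D>M$, then $Z=O(T^2)=O(TD)$ directly. Lemmas 5 and 6 give time $\tilde O(M+TD)$. ∎

## IV. Related work

Network clocks, the likelihood objective and the recurrence (2) are due to DiTursi, Katsios and Bogdanov [1]. Magner, Kaminski and Bogdanov [2] study the statistical recovery of a hidden true clock. Their guarantee concerns cascades generated by the model on random graphs, whereas ours concerns the likelihood on arbitrary data.

The standard use of the Monge property is matrix searching [8]. It speeds up the maximization in (2), but still fills a quadratic table. Representing a matrix by its core goes back to Tiskin [9] and Russo [10], and Russo also locates core entries by binary search.

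The closest precedent for Lemma 4 is due to Gawrychowski, Gorbachev and Kociumaka [11, Lemma 3.5]. They show that the core sum of a min-plus product of two Monge matrices is at most that of either factor. In our setting the table has a core of both signs, the Monge factor changes with $b$, and the output becomes the input. The bound (6), which makes this feedback affordable, has no counterpart there. Gorbachev [12] constructs sparse approximations of Monge matrices, and Chen [13] treats products with few violations of the Monge inequalities. Lemma 3 is also analogous to the fact that monotone difference schemes do not increase total variation [16].

The envelope tree follows Overmars and van Leeuwen [14] and Kaplan et al. [15]. Lemma 6 is a standard combination of [6] and [7].

## V. Conclusion

For fixed IC probabilities, the most likely network clock can be found up to a factor $1-\eta$ in likelihood in time $\tilde O(m/\eta)$. For constant $\eta$, the time stays truly subquadratic when spontaneous activations are polynomially unlikely, and the limiting problem has an exact $\tilde O(m^{3/2})$ algorithm.

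These results are asymptotic. The logarithmic factors and the dependence on $p_e$ in Theorem 3 are large, and we report no experiments. The lower bound uses edge-dependent probabilities, so it does not exclude an exact near-linear algorithm for the homogeneous model. Whether the exponents $5/3$ and $3/2$ can be lowered also remains open.
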